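# Near-Optimal Formation Bounds Under Undetected Delayed Cyber-Attacks in Multi-Agent Systems With Generic Bounded Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies leader–follower formations of discrete-time agents with unknown, bounded, continuous nonlinearities. Mousavi, Aryankia and Selmic proved ultimate boundedness of the formation error and of a neural network (NN) residual when there is no attack. We construct a randomized distributed controller and detector whose guarantee persists under attack. Let $w_M$ bound the disturbance and $\epsilon_M$ the NN approximation error. Without attack, the tracking error and the residual are ultimately bounded by the optimal value $w_M$ plus any prescribed margin. After $\tau$ attack-free steps, an attacker who knows the dynamics, but not the random numbers of the last two steps, may corrupt the actuator, sensor and neighbouring channels together. For sensor injections of bounded size and an open dense set of nonlinearities, with high probability either an alarm is raised or the true tracking error exceeds $w_M+\epsilon_M$ plus the margin on only $O(\sqrt{T\ln\ln T}+T/\sqrt\tau)$ of the first $T$ steps. A bounded analytic nonlinearity admits such a guarantee for every injection bound if and only if it has no period. In the worst case the count is optimal up to the factor $\sqrt{\ln\ln T}$, the radius is optimal when $\epsilon_M\le w_M$, and the attacker's delay cannot be shortened.

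## I. Introduction

The agents of a cyber-physical formation depend on three kinds of channels: from controller to actuator, from sensor to controller, and between neighbours. False data injection (FDI) on any of them can move an agent out of position. A detector protects the formation only if the attacks that it misses do little harm.

In [1], Mousavi, Aryankia and Selmic treat agents $x_i^+=f_i(x_i)+u_i+w_i$ with unknown $f_i$; related NN detectors appear in [2], [3]. Their main theorems give ultimate bounds on the formation error and the residual in the absence of attack. These bounds exceed $w_M+\epsilon_M$ and grow with the NN weights, the leader's range and the formation offsets. Covert attacks [4], in which a sensor injection hides an actuator injection, are excluded by assumption, and the damage from a missed attack is not bounded. In [5], [6], attack-free tracking bounds are obtained by nonparametric learning.

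In [7], [8], private random inputs expose malicious sensors in known stochastic linear systems, and [9] treats replay attacks on nonlinear systems. In [10], joint sensor and actuator attacks are exposed by adding secret time-varying dynamics or sensors to the plant. In [11], the transfer of stealthy sensor attacks between trajectories on Lie groups is related to commutation with the dynamics. Square-root laws for undetected interference are known in communication [12] and for actuator attacks on Markov decision processes [13]. These works use various attacker models. To our knowledge, no earlier result bounds the true state under joint sensor and actuator injection when the plant is unknown and unmodified and the disturbance is an arbitrary bounded sequence.

Our approach uses the plant's own nonlinearity. To hide a displacement $a$, the attacker must inject approximately $f_i(y)-f_i(y-a)$, where $y$ is the reported state. A small random input makes $y$ unpredictable, so a delayed attacker leaves a trace that is correlated with $y$. The main difficulty is to show that the traces of different displacements cannot be made to cancel.

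The contributions are the following.

1. The attack-free bounds of [1] are lowered to $w_M$ plus any margin, on every leader-rooted digraph, for bounded continuous agent and leader maps (Theorem 1). This step combines classical tools.
2. The formation bound is extended to all undetected delayed attacks on the three channels that follow an attack-free phase. It holds with radius $w_M+\epsilon_M$ plus the margin, outside a small set of times (Theorem 2). This is the main result.
3. The condition on $f_i$ needed for this is proved for nonzero Gaussian networks with unrestricted sensor injections. For bounded sensor injections it is proved for bounded aperiodic analytic maps and for an open dense set of bounded continuous maps (Theorem 3).
4. Lower bounds valid for all controllers and detectors are given (Theorem 4).

Section II formulates the problem. Section III presents the scheme and its guarantees, Section IV the detectability condition, and Section V the lower bounds.

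## II. Preliminaries and Problem Formulation

### A. Graph Theory and Notation

There are $N$ followers on a digraph with weights $a_{ij}\ge0$ and leader gains $b_i\ge0$. We require only that every follower be reachable from the leader. A spanning tree rooted at the leader is fixed, and follower $i$ knows its parent and its depth $h_i\ge1$. Agents of depth one read the leader's current state. A message between followers takes one step.

Norms are Euclidean or Hilbert–Schmidt. The space of bounded continuous maps $\mathbb R^n\to\mathbb R^n$ with the supremum norm is $C_b$, and $C_0$ is its subspace of maps vanishing at infinity. A *period* of $g$ is a vector $a\ne0$ with $g(\cdot-a)=g$. Two published results will be used.

**Lemma 1** ([14, Theorem 3.5]). If $d_1,\dots,d_K$ are martingale differences in a separable Hilbert space and $\|d_j\|\le c$, then for $\lambda>0$,
$$\mathbb P\Big(\max_{k\le K}\|d_1+\dots+d_k\|\ge c\sqrt{2K\lambda}\Big)\le2e^{-\lambda}.$$

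**Lemma 2** (Choquet–Deny [15]). Let $Z$ be a random vector in $\mathbb R^n$, and let $g$ be bounded and continuous with $\mathbb E\,g(y-Z)=g(y)$ for all $y$. Then every nonzero point in the support of $Z$ is a period of $g$.

### B. System Model Without Attack

For $t\ge-\tau$, where $\tau\ge1$, the followers and the leader evolve in $\mathbb R^n$ by
$$x_i(t+1)=f_i(x_i(t))+u_i(t)+w_i(t),\qquad x_l(t+1)=f_l(x_l(t)).$$
The maps $f_i$ and $f_l$ are unknown. For offsets $\|d_i\|\le d_M$, the tracking and formation errors are
$$\delta_i=x_l-x_i-d_i,\qquad e_i=\sum_ja_{ij}(\delta_i-\delta_j)+b_i\delta_i .$$
Since $\|e_i\|\le(2\sum_ja_{ij}+b_i)\max_j\|\delta_j\|$, we state all results for $\delta_i$. Assumptions and conclusions are per agent, whereas [1] uses stacked vectors.

**Assumption 1.** $\|w_i(t)\|\le w_M$.

**Assumption 2.** The map $f_l$ is continuous and $\|f_l\|\le F_M$.

### C. Radial Basis Function Neural Network

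A *Gaussian network* is a map $W^T\varphi$, where $\varphi$ has finitely many entries $\exp(-\|x-c_j\|^2/p_j)$ with $p_j>0$. Agent $i$ has such a vector $\varphi_i$, with $\|\varphi_i\|\le\varphi_M$. Fix a margin $\eta>0$ and put
$$\mu_M=w_M+\epsilon_M,\qquad o_M=f_M+w_M,\qquad R=F_M+d_M+2o_M+\eta,$$
with $f_M$ and $\epsilon_M$ as in the next assumption. Let $\Omega$ be the closed ball of radius $R$ about the origin.

**Assumption 3.** The map $f_i$ is continuous and $\|f_i\|\le f_M$. There is $W_i$ with $\|W_i\|\le W_M$ and $\|f_i-W_i^T\varphi_i\|\le\epsilon_M$ on $\Omega$.

All these bounds are known positive constants. The analysis in [1] uses the NN representation wherever the state goes. If that representation holds on $\mathbb R^n$, one may take $f_M=W_M\varphi_M+\epsilon_M$.

### D. Attacks Model

Under attack, the plant and the received measurement $y_i$ obey
$$x_i(t+1)=f_i(x_i(t))+u_i(t)+u_i^a(t)+w_i(t),\qquad y_i(t)=x_i(t)+x_i^a(t).$$
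Vectors may also be added to the messages between followers. As in [1], the leader's channels are safe. There is no encoder or decoder at the plant.

Let $\mathcal F_t$ be generated by the agents' random numbers drawn up to time $t$, together with an independent seed belonging to the attacker and the environment.

**Assumption 4.** We have $u_i^a(t)=0$ for $t\le0$ and $x_i^a(t)=0$ for $t\le1$. The vectors $w_i(t)$, $u_i^a(t)$ and $x_i^a(t+1)$ are $\mathcal F_{t-2}$-measurable. The injection into a message sent at time $t$ is $\mathcal F_{t-1}$-measurable.

Thus the attacker may know the dynamics, the algorithm and the disturbances, and may eavesdrop with a delay. All preprogrammed signals starting after the attack-free phase are allowed. Overwriting a packet in real time is not. Theorem 4(d) shows that the delay on the plant's channels is necessary.

We drop the agent index where possible. At time $t+1$ the agent knows $o(t)=y(t+1)-u(t)$, which satisfies
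$$o(t)=f\big(y(t)-x^a(t)\big)+q(t),\qquad q(t)=w(t)+u^a(t)+x^a(t+1).\tag{1}$$

## III. Main Result

The scheme has parameters $\eta$, $\tau$ and a false-alarm level $\alpha\in(0,1/2)$. All its random draws are independent.

**Relay.** From time $0$, the followers pass the leader's states down the tree, instead of exchanging their own states as in [1]. A value $r$ is sent as
$$(r,\ \zeta,\ \zeta^3\underline1+\zeta r),$$
where $\zeta$ is freshly drawn uniformly from $[0,1]$ and $\underline1$ is the all-ones vector. The receiver checks the third entry against the first two. This is a real-valued form of the code of [16] and needs no shared key.

At time $t$, an agent of depth $h$ holds $x_l(0),\dots,x_l(s)$ with $s=t-h+1$. It forecasts by analogues [17]: $\hat x_l(t+1)=x_l(j+h)$, where $j$ is the first minimizer of $\|x_l(j)-x_l(s)\|$ over $0\le j\le s-h$. If $s<h$, the forecast is $0$.

**Observers.** Let $\phi_1(y)=\exp(-\|\cdot-y\|^2)$, a unit vector in the reproducing kernel Hilbert space of the Gaussian kernel, and let $\phi_2=\varphi/\varphi_M$. For $k=1,2$ define
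$$\hat x_k(t+1)=\hat W_k(t)^T\phi_k(y(t))+u(t),\qquad \tilde x_k=y-\hat x_k,$$
with thresholds $\pi_1=w_M+2\eta$ and $\pi_2=\mu_M+2\eta$. Set $\hat W_k(0)=\hat W_k(1)=0$. At step $t\ge1$ the weights are unchanged unless $\|\tilde x_k(t+1)\|>\pi_k$, in which case
$$\hat W_k(t+1)=\hat W_k(t)+\eta\,\phi_k(y(t))\frac{\tilde x_k(t+1)^T}{\|\tilde x_k(t+1)\|}.\tag{2}$$
Observer 1 is therefore a Gaussian network that gains one neuron per update. Let $n_k(t)$ count the updates in steps $1,\dots,t$.

**Controller.** For $t<0$, apply $u(t)=z(t)$ with $z(t)$ uniform on $[-R-o_M,R+o_M]^n$, a cube of volume $V_0$. For $t\ge0$, apply
$$u(t)=\hat x_l(t+1)-d-\Pi\big(\hat W_{k(t)}(t)^T\phi_{k(t)}(y(t))\big)+z(t).\tag{3}$$
Here $z(t)$ is uniform on $[-\eta/\sqrt n,\eta/\sqrt n]^n$, a cube of volume $V\le V_0$, and $\Pi$ projects onto the ball of radius $o_M$. The active observer is $k(t)=1$ if $n_1(t-1)\le\ln(t+1)$, and $k(t)=2$ otherwise. Write $p(t)=y(t)-z(t-1)$.

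**Correlation residual.** Tile $\mathbb R^n$ by half-open cubes of side $\eta/\sqrt n$, and let $\mathcal Q$ be the finite set of those contained in $\Omega$. For $Q\in\mathcal Q$, take a smooth $\chi_Q$ that is positive in the interior of $Q$ and zero elsewhere. List the functions
$$\partial^{\mathbf j}\big(\chi_Q(y)y^{\mathbf k}\big),\qquad |\mathbf j|\ge1,$$
over all multi-indices $\mathbf j,\mathbf k$, and scale the $m$-th to have supremum norm $2^{-m}$. They form a map $\Psi_Q:\mathbb R^n\to\ell^2$ with $\|\Psi_Q\|\le1$ and $\int\Psi_Q=0$.

For a window $I=\{t_0+1,\dots,t_0+T\}$ with $t_0\ge0$, put
$$\hat m_Q=\frac{V_0}{\tau}\sum_{t=1-\tau}^{0}\Psi_Q(y(t))o(t)^T,\qquad S_Q(I)=\sum_{t\in I:\,p(t)\in Q}\big(\hat m_Q-V\Psi_Q(y(t))o(t)^T\big).$$
Omitting the subscript $Q$ denotes the whole family, with the Hilbert direct sum norm. The statistic resembles a kernel two-sample test [18]. Cancelling arbitrary noise by randomized inputs is an idea found in [19]. Define
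$$\lambda_I=\ln\frac{8N(t_0+1)^2\log_2^2(2T)}{\alpha},\qquad\lambda_0=\ln\frac{8N}\alpha,$$
$$\mathcal R(I)=\sqrt{T\lambda_I}+T\sqrt{\lambda_0/\tau},\qquad\pi_3(I)=12\,o_MV_0\,\mathcal R(I).$$

**Alarms.** Step $t\ge1$ is completed when $o(t)$ becomes known. It raises an alarm if any of the following holds:

- the message received at time $t$ fails its check;
- $\|o(t)\|>o_M$;
- $n_2(t)>M_2:=(\varphi_MW_M/\eta)^2$;
- $\|S(I)\|>\pi_3(I)$ for some window $I$ ending at $t$.

Let $t^*\le\infty$ be the first step at which any agent raises an alarm. For the analysis, the recursions continue after $t^*$.

Under Assumption 4, induction shows that $x(t)$, $y(t)$, $u(t)-z(t)$ and the messages received by time $t$ are $\mathcal F_{t-1}$-measurable. By (1), so are $o(t)$ and $p(t+1)=o(t)+u(t)-z(t)$. Hence
$$p(t),\ x^a(t),\ q(t)\ \text{ are }\mathcal F_{t-2}\text{-measurable, and } z(t-1)\text{ is independent of }\mathcal F_{t-2}.\tag{4}$$
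The next two lemmas hold under Assumptions 1–4.

**Lemma 3.** Almost surely, all messages received before $t^*$ are unaltered. Moreover, $\|\hat x_l(t+1)-x_l(t+1)\|>\eta$ for at most $M_l$ times $0\le t<t^*$, where $M_l$ depends only on $f_l,F_M,h,\eta$.

*Proof.* An injection $(\Delta_1,\Delta_2,\Delta_3)$ passes the check exactly when
$$(\zeta+\Delta_2)^3\underline1+(\zeta+\Delta_2)(r+\Delta_1)-\zeta^3\underline1-\zeta r-\Delta_3=0 .$$
If this polynomial in $\zeta$ vanishes identically, its coefficients of degree $2,1,0$ give in turn $\Delta_2=0$, $\Delta_1=0$, $\Delta_3=0$. Since $\zeta$ is independent of $(r,\Delta_1,\Delta_2,\Delta_3)$, a nonzero injection passes with probability zero.

Choose $\varsigma>0$ such that the $h$-th iterate of $f_l$ maps $\varsigma$-close points of the ball of radius $F_M$ to $\eta$-close points. Partition this ball into $P$ sets of diameter at most $\varsigma$. If $x_l(s)$ is not among the first $h$ visits to its set, that set contains some $x_l(j)$ with $0\le j\le s-h$. The forecast error is then at most $\eta$. So $M_l=h(P+1)$ suffices. ∎

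For $0\le t<t^*$ we have $\|o(t)\|\le o_M$ and $\|\hat x_l(t+1)\|\le F_M$. Thus (3) gives
$$\|p(t+1)\|\le R-\eta .\tag{5}$$
In particular, $y(t+1)\in\Omega$ and $p(t+1)$ lies in a cube of $\mathcal Q$. Since $\Pi$ is nonexpansive and fixes $o(t)$, (3) also gives
$$\|\delta(t+1)\|\le\|x_l(t+1)-\hat x_l(t+1)\|+\|\tilde x_{k(t)}(t+1)\|+\eta+\|x^a(t+1)\|.\tag{6}$$

**Lemma 4.** Let
$$\Gamma_Q(I)=\sum_{t\in I:\,p(t)\in Q}\int\Psi_Q(y)\big(f(y)-f(y-x^a(t))\big)^Tdy .$$
With probability at least $1-\alpha$, the bound $\|S(I)-\Gamma(I)\|\le\pi_3(I)$ holds for every agent and every window on which that agent has $\|o(t)\|\le o_M$.

*Proof.* Put $m_Q=\int\Psi_Qf^T$. For $1-\tau\le t\le0$, given $\mathcal F_{t-2}$, the point $y(t)=o(t-1)+z(t-1)$ is uniform on a cube of volume $V_0$ containing $\Omega$. Since $\int\Psi_Q=0$, the conditional mean of $V_0\Psi_Q(y(t))o(t)^T$ is $m_Q$, whatever $w(t)$ is. At most one $\Psi_Q(y(t))$ is nonzero, so the centred family has norm at most $2V_0o_M$. By Lemma 1,
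$$\|\hat m-m\|\le3V_0o_M\sqrt{\lambda_0/\tau}\tag{7}$$
except with probability $\alpha/(4N)$.

For $t\ge1$, let $\iota_Q(t)$ be the indicator that $p(t)\in Q$ and $\|q(t)\|\le o_M+f_M$. Put $X_Q(t)=\iota_Q(t)V\Psi_Q(y(t))o(t)^T$. By (1), $\|X(t)\|\le3Vo_M$. If $p(t)\in Q$, then (4) shows that $y(t)$ is conditionally uniform on a cube of volume $V$ containing $Q$. Therefore
$$\mathbb E[X_Q(t)\mid\mathcal F_{t-2}]=\iota_Q(t)\int\Psi_Q(y)f(y-x^a(t))^Tdy .$$
The variables $Y(t)=X(t)-\mathbb E[X(t)\mid\mathcal F_{t-2}]$ are $\mathcal F_{t-1}$-measurable martingale differences of norm at most $6Vo_M$.

For each $t_0\ge0$ and $j\ge1$, apply Lemma 1 to the $2^j$ steps after $t_0$, with $\lambda=\ln(8N(t_0+1)^2j^2/\alpha)$. The failure probabilities sum to at most $\frac{\alpha}{4N}(\sum_jj^{-2})^2<\frac{3\alpha}{4N}$. Outside these events, choosing $j$ with $2^{j-1}\le T<2^j$ gives
$$\Big\|\sum_{t\in I}Y(t)\Big\|\le12Vo_M\sqrt{T\lambda_I}.\tag{8}$$

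If $\|o(t)\|\le o_M$ on $I$, then $\|q(t)\|\le o_M+f_M$ on $I$. Hence
$$\|S(I)-\Gamma(I)\|\le T\|\hat m-m\|+\Big\|\sum_{t\in I}Y(t)\Big\|.$$
Combine (7) and (8), and take a union bound over the agents. ∎

**Theorem 1.** Under Assumptions 1–4 and without attack, $\mathbb P(t^*<\infty)\le\alpha$. In every run, $x_i(t)\in\Omega$ for all $t\ge1$, the weights change finitely often, and
$$\|\delta_i(t)\|\le w_M+4\eta,\qquad\|\tilde x_{i,1}(t)\|\le w_M+2\eta$$
for all but finitely many $t\ge1$. The number of exceptions is bounded independently of $\tau$, the initial states, the disturbances and the random draws.

*Proof.* The proof is given in the Appendix. ∎

Under attack, the term $x^a$ in (6) must also be controlled. Let $\mathcal T_Q$ be the space of $\mathbb R^n$-valued functions whose components are finite linear combinations of entries of $\Psi_Q$. Put
$$\sigma(a)=\frac{\|a\|^2}{1+\|a\|^2},\qquad H_\psi(a)=\int\psi(y)^T\big(f(y)-f(y-a)\big)dy .$$

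**Definition 1.** Let $0<A\le\infty$. A map $f\in C_b$ is *$A$-rigid* if for every $Q\in\mathcal Q$ there is $\psi_Q\in\mathcal T_Q$ with $H_{\psi_Q}(a)\ge\sigma(a)$ whenever $\|a\|\le A$.

The scheme needs neither $A$ nor the functions $\psi_Q$. Section IV shows that rigidity is typical.

**Theorem 2.** Let Assumptions 1–4 hold. Suppose that each $f_i$ is $A$-rigid and $\|x_i^a(t)\|\le A$, where $A=\infty$ is allowed. The other injections may have any size. Then, with probability at least $1-\alpha$, for every agent and every window $I$ ending before $t^*$,
$$\sum_{t\in I}\sigma(x_i^a(t))\le C\,\mathcal R(I),\tag{9}$$
$$\#\{t\in I:\ \|\delta_i(t)\|>\mu_M+5\eta\}\le C\,\mathcal R(I).\tag{10}$$
The constant $C$ is independent of $I$, $\tau$, $\alpha$, the attack, the disturbances and the initial states. For fixed $N$ and $\alpha$, and $I=\{1,\dots,T\}$, the bound is $O(\sqrt{T\ln\ln T}+T/\sqrt\tau)$.

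*Proof.* Work on the events of Lemmas 3 and 4. No alarm has occurred, so $\|S(I)\|\le\pi_3(I)$, and hence $\|\Gamma(I)\|\le2\pi_3(I)$. Write $\psi_Q=\Theta_Q^T\Psi_Q$, where $\Theta_Q$ has finitely many nonzero entries. By (5), each $p(t)$ with $t\in I$ lies in exactly one cube $Q_t\in\mathcal Q$. Thus
$$\sum_{t\in I}\sigma(x^a(t))\le\sum_{t\in I}H_{\psi_{Q_t}}(x^a(t))=\langle\Theta,\Gamma(I)\rangle\le2\|\Theta\|\,\pi_3(I),$$
which is (9).

By (6), a time $t\in I$ with $\|\delta(t)\|>\mu_M+5\eta$ falls under one of four cases.

1. Either $t=1$ or the forecast error at $t$ exceeds $\eta$. There are at most $1+M_l$ such times.
2. Observer 2 is updated at step $t-1$. Before an alarm there are at most $M_2$ such times.
3. Observer 1 is active and updated at step $t-1$. The switching rule, applied at the last such step, bounds their number by $1+\ln(t_0+T)\le2\sqrt T+\lambda_I$. Their number is also at most $T$, so it is at most $2\sqrt T+\min(T,\lambda_I)\le3\sqrt{T\lambda_I}$.
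4. We have $\|x^a(t)\|>\eta$. The number of such times is at most $(1+\eta^{-2})\sum_{t\in I}\sigma(x^a(t))$.

Since $\mathcal R(I)\ge1$, adding the four counts and enlarging $C$ proves (10). ∎

**Remark 1.** Suppose $\tau\ge4C^2\lambda_0$. If the error bound fails throughout a window before the alarm, then (10) gives $T\le4C^2\lambda_I$. So, on the event of Theorem 2, a persistent violation starting after time $t_0$ causes an alarm within $O(\ln(N(t_0+2)/\alpha))$ steps.

**Remark 2.** A known linear term $Gx$ may be added to the plant, which covers perturbed integrators. After $Gy$ is subtracted from the input, the remainder $-Gx^a(t)$ is an actuator injection satisfying Assumption 4. Continuity of $f_l$, which [1] does not state, is used only for the forecast. Without it, the forecast $0$ gives the same results with $F_M$ added to the tracking radii.

## IV. Attack Detectability Condition

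The detectability condition of [1] is an inequality involving the attack signal and the unknown weight error. Rigidity is a condition on the plant, and it covers all the attacks of Theorem 2 at once.

**Theorem 3.** For every $\eta>0$ the following hold.

(a) A bounded real-analytic map with no period is $A$-rigid for every $A<\infty$.

(b) A Gaussian network that is not identically zero is $\infty$-rigid.

(c) For each $A\le\infty$, the $A$-rigid maps form an open subset of $C_b$. This subset is dense in $C_b$ if $A<\infty$. For $A=\infty$, its intersection with $C_0$ is dense in $C_0$.

*Proof of (a) and (b).* Fix $Q$ and suppose that no suitable $\psi_Q$ exists. We derive an equation for $f$ that involves a Lévy operator, and deduce that $f$ has a period. That last deduction is the Liouville property studied in [20].

*Step 1: duality.* Let $\mathcal X=[0,A]\times\mathbb S^{n-1}$, which is compact also for $A=\infty$. For a smooth function $g$ and $a=\varrho v$ with $0<\varrho<\infty$, put
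$$Jg(\varrho,v)=\frac1{\sigma(a)}\Big(g(a)-g(0)-\frac{a^T\nabla g(0)}{1+\|a\|^2}\Big).$$
This extends continuously to $\varrho=0$ with value $\frac12v^TD^2g(0)v$. If $g$ has a limit at infinity, it extends to $\varrho=\infty$ with value $g(\infty)-g(0)$. So $JH_\psi\in C(\mathcal X)$ in both cases (a) and (b).

Let $\mathcal T^0=\{\psi\in\mathcal T_Q:\nabla H_\psi(0)=0\}$. If $JH_\psi>0$ on $\mathcal X$ for some $\psi\in\mathcal T^0$, a multiple of $\psi$ would serve as $\psi_Q$. Hence the subspace $\{JH_\psi:\psi\in\mathcal T^0\}$ misses the open cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, some probability measure $\mathsf m$ on $\mathcal X$ annihilates this subspace.

The functional $\psi\mapsto\int JH_\psi\,d\mathsf m$ therefore factors through $\nabla H_\psi(0)$. So there is $c\in\mathbb R^n$ with
$$\int JH_\psi\,d\mathsf m+c^T\nabla H_\psi(0)=0\qquad\text{for all }\psi\in\mathcal T_Q.\tag{11}$$

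Let $\Sigma=\int_{\varrho=0}vv^Td\mathsf m$ and $k_\infty=\mathsf m\{\varrho=\infty\}$. Let $\nu$ be the image under $(\varrho,v)\mapsto\varrho v$ of the measure $\mathsf m/\sigma$ restricted to $0<\varrho<\infty$. Then
$$\operatorname{tr}\Sigma+\int\sigma\,d\nu+k_\infty=1.\tag{12}$$
Define, componentwise for vector-valued maps,
$$\mathcal Lg(y)=\tfrac12\operatorname{tr}(\Sigma D^2g(y))-c^T\nabla g(y)-k_\infty g(y)+\int\Big(g(y-a)-g(y)+\frac{a^T\nabla g(y)}{1+\|a\|^2}\Big)\nu(da).$$
By Fubini's theorem, (11) says that $\int\psi^T\mathcal Lf=0$ for all $\psi\in\mathcal T_Q$.

*Step 2: analytic continuation.* Fix $y_0$. The map $f$ has a bounded holomorphic extension to a complex neighbourhood of fixed width of $\{y_0-a:\|a\|\le A\}$. In (a) this follows from compactness. In (b) it holds because Gaussians are bounded on $\{\|\operatorname{Im}y\|\le1\}$. By Cauchy's estimates and Taylor's formula, the integrand in $\mathcal Lf(y)$ is $O(\sigma(a))$, uniformly for complex $y$ near $y_0$. Hence $\mathcal Lf$ is real-analytic.

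Testing against $\partial_j(\chi_Qy^{\mathbf k})$ shows that $\chi_Q\,\partial_j\mathcal Lf$ is orthogonal to all polynomials, so it vanishes. Thus $\mathcal Lf$ is constant on $Q$, and by analyticity on $\mathbb R^n$.

Let $g$ be any component of $f$ convolved with a smooth compactly supported mollifier. All derivatives of $g$ are bounded. Since $\mathcal L$ commutes with this convolution, $\mathcal Lg$ is a constant $c_g$.

*Step 3: $k_\infty=0$.* This is automatic in (a). In (b), $g$ and its derivatives vanish at infinity, so dominated convergence gives $c_g=0$. Choose $g\not\equiv0$ and change its sign, if necessary, so that it has a positive maximum at some point $y$. Then $0=\mathcal Lg(y)\le-k_\infty g(y)$, which forces $k_\infty=0$.

*Step 4: a period.* By (12), $\nu$ is a Lévy measure and $(\Sigma,\nu)\ne(0,0)$. By the Lévy–Khintchine theorem [21], $\mathcal L$ is the generator of $y-Z_t$ for a Lévy process $Z$, and $Z_1$ is not almost surely constant. Dynkin's formula gives
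$$\mathbb E\,g(y-Z_t)=g(y)+c_gt .$$
Since $g$ is bounded, $c_g=0$. By Lemma 2, any nonzero point in the support of $Z_1$ is a period of every such $g$, and hence of $f$. This contradicts the hypothesis in (a). It is also impossible in (b), since a nonzero map in $C_0$ has no period. ∎

*Proof of (c).* For every $f\in C_b$,
$$H_\psi(a)=\int\big(\psi(y)-\psi(y+a)\big)^Tf(y)\,dy .\tag{13}$$
So $H_\psi$ is smooth. It and its first two derivatives are bounded by $C_\psi\sup\|f\|$.

Let $f$ be $A$-rigid and $\psi=\psi_Q$. Since $H_\psi(0)=0$ and $H_\psi\ge\sigma$ near $0$, we have $\nabla H_\psi(0)=0$, and $D^2H_\psi(0)$ is positive definite. Let $H'$ denote (13) for another map $f'$. For $f'$ close to $f$, the matrix $G'=D^2H'_\psi(0)$ is invertible, and $c=G'^{-1}\nabla H'_\psi(0)$ tends to $0$ as $f'\to f$.

The space $\mathcal T_Q$ is closed under differentiation, so $\psi'=\psi-\sum_jc_j\partial_j\psi$ lies in it. By (13), $\nabla H'_{\partial_j\psi}(0)$ is the $j$-th column of $G'$. Hence $\nabla H'_{\psi'}(0)=0$.

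The difference $E=H'_{\psi'}-H_\psi$ thus has $E(0)=0$ and $\nabla E(0)=0$. Both $E$ and $D^2E$ tend to zero uniformly as $f'\to f$. For $f'$ close enough to $f$ we obtain $|E|\le\sigma/2$, and then $2\psi'$ satisfies Definition 1 for $f'$. Since $\mathcal Q$ is finite, openness follows.

Nonzero Gaussian networks are dense in $C_0$ by the Stone–Weierstrass theorem, so (b) gives density in $C_0$. For $A<\infty$, rigidity depends only on the restriction to the ball of radius $R+A$. Given $f\in C_b$, approximate it on the ball of radius $R+A+1$ by a nonzero Gaussian network $g$. Take a continuous cutoff $0\le\chi\le1$ equal to one on the smaller ball and zero outside the larger. Then $f+\chi(g-f)$ is $A$-rigid and uniformly close to $f$. ∎

**Remark 3.** If $f$ has a period, Theorem 4(d) below gives invisible displacements by all its multiples. For bounded analytic maps, having no period is therefore necessary and sufficient for protection against all bounded sensor injections under Assumption 4.

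## V. Worst-Case Attacks

In this section a *scheme* is any causal, possibly randomized rule that produces inputs and alarms from the received data. It may be centralized and may know the leader's entire trajectory. Its probability of ever raising an alarm must be at most $\alpha$ for every attack-free system satisfying Assumptions 1–3 and every fixed disturbance sequence.

We single out one agent and leave the others unattacked and undisturbed. *Preprogrammed* signals are drawn before the run, independently of the scheme's random numbers, and respect the attack-free phase.

**Theorem 4.** The following hold for every scheme. In (b) and (c), assume that $f=W^T\varphi$ with $\|W\|\le W_M$ and $\sup\|f\|\le f_M-\epsilon_M$.

(a) For some preprogrammed disturbance and no attack, $\limsup_t\|\delta(t)\|\ge w_M$ almost surely. The same holds for the error of any one-step state predictor.

(b) Let $\epsilon_M\le w_M$ and $0<\theta<1$. For some preprogrammed disturbance and actuator attack, the probability of any alarm is at most $\alpha$, and almost surely $\|\delta(t)\|\ge\theta\mu_M$ on a set of times of lower density at least $1/4$.

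(c) Put $\kappa=\frac12\min(w_M,\epsilon_M)$, and let $a\ne0$ satisfy $\sup\|f(\cdot-a)-f\|\le\kappa$. Let $0<\gamma<1$ and $T\ge T_0(n,\gamma)$. For some preprogrammed disturbance and attack, with probability at least $1-\alpha-2\gamma$ there is no alarm through step $T$, and $\|\delta(t)\|\ge\|x^a(t)\|=\|a\|$ for at least
$$\frac{\gamma\,2^{-n/2}}{28}\Big(\sqrt T+\frac T{\sqrt\tau}\Big)$$
times $1\le t\le T$.

(d) For every $f$ and $a$, some attack leaves all received data unchanged and adds $a$ to $\delta(t)$ for all $t\ge2$. It satisfies Assumption 4 if $a$ is a period of $f$ or if the scheme is deterministic. In every case it satisfies Assumption 4 with $u^a(t)$ allowed to be $\mathcal F_{t-1}$-measurable.

The hypothesis of (c) holds for all small $a$. It holds for all $a$ if $\sup\|f\|\le\kappa/2$. On the windows $\{1,\dots,T\}$, the rate in (9) is therefore optimal up to $\sqrt{\ln\ln T}$ for every nonzero network in (c), and so is the rate in (10) for those of small amplitude. Part (d) applies in particular to the deterministic scheme of [1] once the attacker knows the dynamics and the disturbance.

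The proof uses the next lemma, which shows that independent perturbations can be mistaken for a fixed NN approximation error. It is proved in the Appendix.

**Lemma 5.** Let $f$ be as in (b) and (c). Let $D_t$ be i.i.d. random smooth maps bounded by $\epsilon_M$, such that $D_t(y)$ has no atoms for each $y$. Let $v(t)$ be a sequence bounded by $w_M$. Suppose that the two sequences and the scheme's random numbers are independent. If the scheme receives data satisfying
$$o(t)=f(y(t))+D_t(y(t))+v(t),\qquad t\ge-\tau,\tag{14}$$
then the probability of any alarm is at most $\alpha$.

*Proof of Theorem 4.* Fix a unit vector $\mathbf v$. We repeatedly use $\max(\|b+s\|,\|b-s\|)\ge\|s\|$.

**Case (a): No attack.** Take $w(t)=\pm w_M\mathbf v$ with independent fair signs. Given the past, either error has norm at least $w_M$ with probability at least $1/2$. By the conditional Borel–Cantelli lemma, this happens infinitely often.

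**Case (b): Attack on the actuator channel.** Let $D_t\equiv\xi_t\mathbf v$, with $\xi_t$ uniform on $\{\theta\epsilon_M\le|\xi|\le\epsilon_M\}$. Let $v(t)=0$ for $t\le0$, and $v(t)=\pm w_M\mathbf v$ with independent fair signs for $t\ge1$.

Set $w(t)=D_t$ for $t\le0$, which is allowed since $\epsilon_M\le w_M$. For $t\ge1$, set $w(t)=v(t)$ and $u^a(t)=D_t$. The data satisfy (14), so Lemma 5 bounds the alarm probability.

For $t\ge1$ the two signs agree with probability $1/2$. In that case the sum $D_t+v(t)$ is symmetric and has norm at least $\theta\mu_M$. So $\|\delta(t+1)\|\ge\theta\mu_M$ has conditional probability at least $1/4$. The strong law for bounded martingale differences gives the density claim.

**Case (c): Sparse attack on the sensor and actuator channels.** Put $K=\min(T,\tau+2)$ and $\beta=\gamma/\sqrt{2^nK}$. Draw i.i.d. pairs $(\xi_t,\omega_t)$ as follows. The variable $\xi_t$ equals $0,1,-1$ with probabilities $1-\beta,\beta/2,\beta/2$. Given $\xi_t$, the vector $\omega_t$ is uniform on the centred ball of radius $2\kappa$ if $\xi_t=0$, and of radius $\kappa$ otherwise. Define
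$$D_t(y)=f(y-\xi_ta)-f(y)+\omega_t .$$

Let $U$ be the uniform law on the ball of radius $2\kappa$. For every $y$, the law of $D_t(y)$ is $(1-\beta)U+\beta U'$, where $U'\le2^nU$. Its relative entropy with respect to $U$ is at most its $\chi^2$-divergence, which is at most $2^n\beta^2$.

Let $w(t)$ be i.i.d. with law $U$ for $t\le1$, independent of the pairs, and zero afterwards. Set $x^a(t)=\xi_ta$ for $t\ge2$, and
$$u^a(1)=-x^a(2),\qquad u^a(t)=\omega_t-x^a(t+1)\quad(t\ge2).$$
By (1), $o(t)-f(y(t))$ has conditional law $U$ for $t\le1$ and equals $D_t(y(t))$ for $t\ge2$.

Compare the data through step $T$ with two other runs.

- The first uses $U$ at every step. It is attack-free, and it differs from the attacked run at $T-1$ steps.
- The second uses $D_t$ at every step. It is covered by Lemma 5, and it differs from the attacked run at $\tau+2$ steps.

Both have alarm probability at most $\alpha$. By the chain rule for relative entropy and Pinsker's inequality, as in [12], one of them is within total variation distance $\sqrt{2^{n-1}K\beta^2}\le\gamma$ of the attacked run. The alarm probability through step $T$ is thus at most $\alpha+\gamma$.

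For $t\ge2$ we have $\delta(t)=x_l(t)-d-y(t)+\xi_ta$, and $\xi_t$ is independent of $y(t)$ and the earlier pairs. One sign of $\xi_t$, determined by $y(t)$, gives $\|\delta(t)\|\ge\|a\|$. The number of times $2\le t\le T$ at which that sign occurs is binomial, with mean
$$\frac{(T-1)\beta}2\ge\frac{\gamma\,2^{-n/2}}{8\sqrt3}\Big(\sqrt T+\frac T{\sqrt\tau}\Big).$$
For $T\ge T_0(n,\gamma)$, Chebyshev's inequality shows that it is at least half its mean with probability at least $1-\gamma$. Since $16\sqrt3<28$, the claim follows.

**Case (d): Covert attack.** This is the construction of [4]. Let $\bar x$ be the attack-free trajectory with the same disturbance and random numbers. Set $x^a(t)=a$ for $t\ge2$ and
$$u^a(t)=f(\bar x(t))-f\big(\bar x(t)-x^a(t)\big)-a,\qquad t\ge1 .$$
By induction $x=\bar x-x^a$ and $y=\bar x$. If $a$ is a period, then $u^a(t)=-a$. If the scheme is deterministic, then $\bar x$ depends only on the seed. In general, $\bar x(t)$ is $\mathcal F_{t-1}$-measurable. ∎

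## VI. Conclusion

The attack-free formation bound of [1] has been lowered to within any margin of its optimal value. For rigid plants, a formation bound has also been proved under undetected delayed attacks on all three channels, with a number of exceptional steps that is optimal in the worst case up to $\sqrt{\ln\ln T}$.

The results are theoretical. The constant $C$ comes from a duality argument and may be very large, especially for small $\eta$. The scheme uses exact real arithmetic and growing memory. Its correlation residual has infinitely many coordinates, although finitely many suffice for any given rigid plant. The optimal radius under attack is not determined when $\epsilon_M>w_M$.

## VII. Appendix

*Proof of Theorem 1.* Without attack, $y=x$, all messages are correct and $\|o(t)\|\le o_M$. Hence (5), (6) and the forecast bound of Lemma 3 hold for all $t\ge0$, regardless of alarms. In particular, $x(t)\in\Omega$ for $t\ge1$.

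For each $k$ there is a fixed $W_k^*$ with
$$\|o(t)-W_k^{*T}\phi_k(y(t))\|\le\pi_k-\eta\qquad(t\ge1).$$
For $k=2$, take $W_2^*=\varphi_MW$. For $k=1$, take a finite combination of unit-width Gaussians within $\eta$ of $f$ on $\Omega$. It exists because $e^{-\|y-c\|^2}=e^{-\|y\|^2}e^{2c^Ty}e^{-\|c\|^2}$, and the exponentials span a dense subspace of $C(\Omega)$ by the Stone–Weierstrass theorem.

We now use the perceptron argument [22]. Put $\tilde W=W_k^*-\hat W_k$. At an update, let $v=\tilde x_k(t+1)/\|\tilde x_k(t+1)\|$. Then
$$v^T\tilde W(t)^T\phi_k(y(t))\ge\|\tilde x_k(t+1)\|-(\pi_k-\eta)>\eta .$$
By (2) and $\|\phi_k\|\le1$,
$$\|\tilde W(t+1)\|^2\le\|\tilde W(t)\|^2-2\eta^2+\eta^2 .$$
Observer $k$ is therefore updated at most $\|W_k^*\|^2/\eta^2$ times. For $k=2$ this is at most $M_2$. Call the bound for $k=1$ $M_1$.

Observer 1 is active for all $t\ge e^{M_1}$. Together with (6) and Lemma 3, this proves both bounds, with at most $e^{M_1}+M_1+M_l+2$ exceptional times.

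The first three alarm conditions never occur. Since $\Gamma(I)=0$ for all $I$, Lemma 4 bounds the probability of the fourth by $\alpha$. ∎

*Proof of Lemma 5.* Fix a finite horizon. In the run (14), the finitely many points $y(t)$ are almost surely distinct, because each new point has an atomless conditional law.

Take a cubic grid of mesh $\varepsilon<1$ with an independent uniform shift. Let $0\le\chi\le1$ be a smooth grid-periodic function that vanishes near the cell boundaries and equals one on a fraction at least $1-\varepsilon$ of each cell. Assign to each cell $B$ an independent copy $D^B$ of $D_0$, and put $\epsilon=\chi D^B$ on $B$. Every realization of $f+\epsilon$ is smooth and satisfies Assumption 3. The attack-free run with this plant and disturbance $v$ therefore has alarm probability at most $\alpha$.

The map $D^B$ may be drawn when $B$ is first visited. If that visit is at time $t$, use $D_t$. Under this coupling, the two runs agree over the horizon unless two points of the run (14) share a cell, or one of them has $\chi\ne1$. The points are distinct and independent of the shift, so the probability of this event tends to zero with $\varepsilon$. Let $\varepsilon\to0$, and then let the horizon tend to infinity. ∎

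## References

[1] A. Mousavi, K. Aryankia, and R. R. Selmic, "Cyber-attack detection in discrete nonlinear multi-agent systems using neural networks," arXiv:2102.01166, 2021.

[2] A. Mousavi, K. Aryankia, and R. R. Selmic, "A distributed FDI cyber-attack detection in discrete-time nonlinear multi-agent systems using neural networks," *European Journal of Control*, vol. 66, 2022.

[3] H. Niu, C. Bhowmick, and S. Jagannathan, "Attack detection and approximation in nonlinear networked control systems using neural networks," *IEEE Trans. Neural Networks and Learning Systems*, vol. 31, no. 1, 2020.

[4] R. S. Smith, "Covert misappropriation of networked control systems: Presenting a feedback structure," *IEEE Control Systems Magazine*, vol. 35, no. 1, 2015.

[5] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Automatic Control*, vol. 45, no. 12, 2000.

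[6] J.-P. Calliess, "Lazily adapted constant kinky inference for nonparametric regression and model-reference adaptive control," arXiv:1701.00178.

[7] Y. Mo and B. Sinopoli, "Secure control against replay attacks," in *Proc. Allerton Conference*, 2009.

[8] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," *Proceedings of the IEEE*, vol. 105, no. 2, 2017.

[9] T. Chen, A. Cecilia, L. Wang, D. Astolfi, and Z. Liu, "A nonlinear incremental approach for replay attack detection," arXiv:2603.27708, 2026.

[10] P. Griffioen, S. Weerakkody, and B. Sinopoli, "A moving target defense for securing cyber-physical systems," *IEEE Trans. Automatic Control*, vol. 66, no. 5, 2021.

[11] R. Alisic and S. Amin, "How sensor attacks transfer across Lie groups," arXiv:2604.03461, 2026.

[12] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Selected Areas in Communications*, vol. 31, no. 9, 2013.

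[13] "A square-root law for covert control of Markov decision processes," arXiv:2612.48345.

[14] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Annals of Probability*, vol. 22, no. 4, 1994.

[15] G. Choquet and J. Deny, "Sur l'équation de convolution $\mu=\mu*\sigma$," *C. R. Acad. Sci. Paris*, vol. 250, 1960.

[16] R. Cramer, Y. Dodis, S. Fehr, C. Padró, and D. Wichs, "Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors," in *Proc. EUROCRYPT*, 2008.

[17] E. N. Lorenz, "Atmospheric predictability as revealed by naturally occurring analogues," *J. Atmospheric Sciences*, vol. 26, 1969.

[18] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola, "A kernel two-sample test," *J. Machine Learning Research*, vol. 13, 2012.

[19] O. Granichin, "Linear regression and filtering under nonstandard assumptions (arbitrary noise)," *IEEE Trans. Automatic Control*, vol. 49, no. 10, 2004.

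[20] N. Alibaud, F. del Teso, J. Endal, and E. R. Jakobsen, "The Liouville theorem and linear operators satisfying the maximum principle," *J. Math. Pures Appl.*, vol. 142, 2020.

[21] K. Sato, *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.

[22] A. B. J. Novikoff, "On convergence proofs on perceptrons," in *Proc. Symposium on the Mathematical Theory of Automata*, 1962.
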